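# The Minimax Error of Domain Adaptation with Dynamic Open-Set Targets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic open-set domain adaptation transfers a classifier from a labeled source to a sequence of unlabeled targets in which novel classes keep appearing. The theory of Wu and He favors sequences whose known classes drift slowly in $\mathcal C$-divergence and whose novel classes are well separated from them. We determine the best error that these two properties can guarantee. Consider two linearly separable known classes in a fixed dimension $d\ge7$, drifting by at most $\gamma$ in each of $T$ steps, as measured by linear classifiers. Suppose that each of $M$ novel classes is isolated by the disagreement region of two halfspaces, and that all boundaries have a small margin $\tau$. For $M\le\tau^{-1/6}$ and sufficiently large samples, the minimax error is $\Theta(\min\{1,MT\gamma\log^2(1/\tau)\})$. In this range, one novel class per step makes the error quadratic in time, and unlabeled history does not improve the rate. The proof uses a sharp comparison between tests built from different numbers of hyperplanes, which also gives the exact logarithmic exponent for richer polyhedral discriminators and novel classes.

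**KEYWORDS:** Domain Adaptation, Open-Set Targets, Minimax Lower Bounds, Domain Discrepancy

## 1 INTRODUCTION

A deployed classifier meets two kinds of change. The classes it was trained on shift, and new classes arrive. When examples appear in an empty part of the feature space, a learner without target labels must decide which of the two has happened. For example, an unfamiliar camera-trap image may show a known animal in its winter coat or a new species.

Wu and He [1] formalized this problem as dynamic open-set domain adaptation. They assume that the known classes move by at most $\gamma$ per time stamp, measured by the label-informed $\mathcal C$-divergence. Their $\mathcal{OS}$-divergence subtracts from this drift a multiple of the $\mathcal H\Delta\mathcal H$-divergence between known and unknown classes. Their error bound uses the true labels of the historical targets, and their algorithm substitutes pseudo-labels.

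However, this leaves open what a learner can achieve without those labels. One might expect an error of order $T\gamma$ after $T$ steps, or less if the unlabeled history is used well. We show that the best possible error is larger than $T\gamma$ by two unbounded factors, and we determine both. Our contributions are as follows.

- **Problem:** We study the minimax error for two known classes. The discriminator uses $j$ hyperplanes, each of $M$ novel classes is isolated by $k$ hyperplanes, and the final target has margin $\tau$. The numbers $j,k$ and the dimension $d$ are fixed.
- **Theory:** For $d\ge2k+3$, small $\tau$ and $M\le\tau^{-1/6}$, every learner has worst-case error $\Omega(\min\{1,MT\gamma\log^p(1/\tau)\})$, where $p=2\lceil(k+1-j)_+/2\rceil$. This holds even with unlimited data and known class proportions.
- **Divergences:** We find the exact order by which tests with $n$ hyperplanes and margin $\tau$ can outperform tests with $j$ hyperplanes, in dimension at least $n$. For $j=1$ we also find the leading constant.
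- **Algorithm:** Given enough samples, a minimum-divergence rule matches the lower bound up to constants. It uses neither the history, nor $\gamma$, nor the class proportions.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the bounds, Section 5 gives the algorithm, and Section 6 concludes. Proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Open-Set and Dynamic Adaptation

Fang et al. [2] bound the target error in the static open-set problem. Learning guarantees are known under open-set label shift [3], and under shifts that keep rare events rare [4]. The latter assumption directly limits the known-class mass that can enter a detector's rejection region. We determine how well the $\mathcal C$-divergence limits this mass.

For closed-set gradual adaptation, self-training and robust optimization have been analyzed under Wasserstein drift [5, 6, 7]. These results involve no novel classes. The lower bound in [1, Theorem 4.7] concerns hypotheses with zero source error, whereas ours applies to every learner. We use the standard method of indistinguishable instances, as in [8].

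### 2.2 Comparing Distributions through Halfspaces

Zaitsev [9] constructed planar distributions whose one-dimensional projections are all arbitrarily close, while their distribution functions differ by $1/2$. The qualitative instability that we exploit is his. Bobkov and Götze [10] prove stability in the Kantorovich distance. On the dual side, smooth functions are mixtures of halfspaces [11], while generic compactly supported piecewise linear functions in dimension at least two have infinite norm as shallow ReLU networks [12]. To our knowledge, the exponents and constants in Theorem 4.2 are new.

We borrow two further ideas. Placing mass in many disjoint caps comes from Schmidt's work on the discrepancy of convex sets [13]. Our algorithm is a minimum-distance estimator in the sense of Yatracos [14].

## 3 PRELIMINARIES

### 3.1 Notation

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. The known labels are $\pm1$, and $\bot$ denotes "unknown". We write $T$ for the final time stamp ($N+1$ in [1]) and set $L=\log(1/\tau)$. Constants $c,C$, and those implicit in asymptotic notation, depend only on $d,j,k,n$. Throughout, $\tau$ is smaller than such a constant.

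Let $\mathcal H_j$ consist of the classifiers that predict $+1$ on an intersection of at most $j$ open or closed halfspaces and $-1$ elsewhere. For distributions $K,K'$ on $\mathcal X\times\{\pm1\}$, the $\mathcal C$-divergence of [1, Definition 4.2] is
$$d_{\mathcal C}(K,K')=\sup_{h\in\mathcal H_j}\big|K(h(x)=y)-K'(h(x)=y)\big|.$$
That definition depends only on the region where a hypothesis predicts $+1$. Thus $j=1$ corresponds to binary linear classifiers, and $j=2$ to linear classifiers with a third output for $\bot$.

A *wall* is an affine function whose linear part has unit norm. It has *margin* $\tau$ on a set if its absolute value is at least $\tau$ there. A *$k$-region* is a set
$$\{x:(\operatorname{sgn}\ell_1(x),\dots,\operatorname{sgn}\ell_k(x))\in B\},$$
where the $\ell_i$ are walls and $B\subseteq\{\pm1\}^k$. Away from its boundary, the disagreement region of two halfspaces is a 2-region.

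A *rule* $f=(\ell_0,W_1,\dots,W_M)$ consists of a wall and $M$ such $k$-regions. It predicts $\bot$ on $\bigcup_iW_i$ and $\operatorname{sgn}\ell_0$ elsewhere, with ties sent to $+1$. It has margin $\tau$ if all its walls do.

### 3.2 Problem Definition

**Definition 3.1.** An *instance* consists of a source $K_0$ and targets $P_t=(1-\pi_t)K_t+\pi_tU_t$ for $1\le t\le T$. Here $K_t$ has labels $\pm1$, $U_t$ has label $\bot$, and $0\le\pi_t<1$. We require:

- **(A1) Slow drift.** $d_{\mathcal C}(K_{t-1},K_t)\le\gamma$ for every $t$.
- **(A2) Separation.** Some rule has zero error on $P_T$ and margin $\tau$ on its support.

The learner receives $n_s$ labeled source examples and $m$ unlabeled examples from each target. The error of its output $f$ is $\epsilon_T(f)=P_T(f(x)\ne y)$. For a given $\bar\pi\in[1/2,1)$, let $\mathcal R^*$ be the minimax expected error over instances with $\pi_T\le\bar\pi$. Learners may be randomized and may output any classifier.

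### 3.3 Challenges

Two effects let known-class mass move while $d_{\mathcal C}$ stays small. **(1) Cancellation across scales:** a shift spread over many distances from a boundary can be almost invisible to every discriminator. **(2) Many destinations:** one discriminator can inspect only a few of the places where novel classes may arise. We show that these losses multiply and that there is no further loss.

## 4 MINIMAX ERROR BOUNDS

### 4.1 Comparing Polyhedral Tests

For a finite signed measure $\mu$, define
$$\|\mu\|_j=\sup\Big|\int\prod_{r=1}^j\operatorname{sgn}\ell_r\,d\mu\Big|.$$
The supremum is over all affine functions, including constants, and $\operatorname{sgn}0=0$.

**Definition 4.1.** Let $\Lambda_{j,n}(\tau)$ be the least number such that
$$\Big|\int\prod_{i=1}^n\operatorname{sgn}\ell_i\,d\mu\Big|\le\Lambda_{j,n}(\tau)\,\|\mu\|_j$$
for every $\mu$ on $\mathcal X$ and all walls $\ell_1,\dots,\ell_n$ with margin $\tau$ on its support.

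**Theorem 4.2 (Comparison).** *Let $d\ge n$. Then*
$$\Lambda_{j,n}(\tau)=\Theta\big(L^{2\lceil(n-j)_+/2\rceil}\big).$$
*Moreover, as $\tau\to0$,*
$$\Lambda_{1,n}(\tau)=(1+o(1))\begin{cases}(2L/\pi)^n,&n\text{ even},\\ n\,(2L/\pi)^{n-1},&n\text{ odd}.\end{cases}$$
*The upper bounds hold in every dimension.*

**Remark.** The exponent is always even. Against halfspace tests, a second wall costs a factor $L^2$, while a third costs only a further factor of $3$.

### 4.2 Consequences for $\mathcal{OS}$-divergence

Given $K,K'$, let $D(A)=\int y\,\mathbf 1[x\in A]\,d(K-K')$. Since $\mathbf 1[h=y]=(1+hy)/2$, we have $d_{\mathcal C}=\frac12\sup_h|\int h\,dD|$. Consequently,
$$2^{-j-1}\|D\|_j\le d_{\mathcal C}(K,K')\le\tfrac32\|D\|_j,\qquad\text{and}\qquad d_{\mathcal C}=\tfrac12\|D\|_1\ \text{ if }j=1.\tag{1}$$
Indeed, let $Q$ be an intersection of $j$ halfspaces. Its indicator is a pointwise limit of products $\prod_r(1+\operatorname{sgn}\ell_r)/2$, so $|D(Q)|\le\|D\|_j$. Conversely, $|D(Q)|\le2d_{\mathcal C}$, and a product of $j$ signs is a signed sum of $2^j$ such indicators. For $j=1$, each hypothesis is a limit of sign functions and each sign function is an average of two hypotheses.

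The proof of [1, Theorem 4.4] uses the inequality $d_{\mathcal H\Delta\mathcal H}\le d_{\mathcal C}$. For halfspaces, it must be replaced by the following.

**Corollary 4.3.** *Let $j=1$ and $d\ge3$. Suppose that $K,K'$ are labeled by the same wall and that $h,h'$ are halfspaces, with all three walls having margin $\tau$ on both distributions. Then*
$$|K(h\ne h')-K'(h\ne h')|\le\Big(\frac{12}{\pi^2}+o(1)\Big)L^2\,d_{\mathcal C}(K,K'),$$
*and $12/\pi^2$ cannot be lowered.*

**Remark.** Appendix A.4 also gives an example in which [1, Theorem 4.4], with the constants obtained in its proof, fails for three-output linear classifiers.

### 4.3 Error Bounds

Let $p=2\lceil(k+1-j)_+/2\rceil$.

**Theorem 4.4 (Upper Bound).** *On every instance, the output $\hat f$ of Algorithm 1 satisfies*
$$\mathbb E\,\epsilon_T(\hat f)\le CML^p\Big(T\gamma+\frac1{\sqrt{n_s}}+\frac1{\sqrt{(1-\pi_T)m}}\Big).$$

**Theorem 4.5 (Lower Bound).** *Let $d\ge2k+3$, $1\le M\le\tau^{-1/6}$, $T\ge1$ and $\gamma>0$. There are two instances with the same labeled source, the same unlabeled target distributions and the same proportions $\pi_t\le1/2$, such that every learner has expected error at least*
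$$c\min\{1,MT\gamma L^p\}$$
*on one of them. They have the following additional properties.*

1. *In each instance, one rule has zero error and margin $\tau$ at all times $0,\dots,T$.*
2. *Each novel class has a fixed distribution and remains present after it arrives. If $M=T$, exactly one arrives at each time stamp.*
3. *If $M=1$ and $T\gamma L^p\ge C$, the lower bound is $1/2$.*

**Corollary 4.6.** *Under the conditions of Theorem 4.5, if $\min\{n_s,(1-\bar\pi)m\}\ge(T\gamma)^{-2}$, then*
$$\mathcal R^*=\Theta\big(\min\{1,\;MT\gamma\log^p(1/\tau)\}\big).$$

**Remark.** Take $k=2$ and $j\in\{1,2\}$, so that $p=2$.

(1) With one novel class per time stamp and $T\le\tau^{-1/6}$, the rate is $\min\{1,T^2\gamma L^2\}$. In this range, adaptation breaks down once $T$ is of order $1/(\sqrt\gamma L)$, although the accumulated drift $T\gamma$ may still be tiny.

(2) In our instances, each novel class has the maximal $\mathcal H\Delta\mathcal H$-divergence, namely $1$, from every $K_t$. For $M=1$, every consecutive $\mathcal{OS}$-divergence is therefore within $\gamma$ of its least possible value. For any $\gamma>0$, a small enough margin still forces error $1/2$, even when $T=1$.

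## 5 PROPOSED ALGORITHM

### 5.1 Minimum-Divergence Labeling

The algorithm labels the final target so that its accepted part resembles the source as closely as possible.

> **Algorithm 1**
>
> **Input:** the empirical source distribution $\hat K_0$, the final target sample $S$, and $j,k,M,\tau$.
>
> 1. Call a rule *admissible* if it has margin $\tau$ on $S$ and assigns a known label to at least one point of $S$.
> 2. For admissible $f$, let $\hat K^f$ be the empirical distribution of $(x,f(x))$ over the points of $S$ with $f(x)\ne\bot$.
> 3. Return an admissible rule minimizing $d_{\mathcal C}(\hat K_0,\hat K^f)$. If none exists, return any rule.

The minimum is attained because $S$ has finitely many labelings. We make no claim of computational efficiency, or of optimality of the sampling terms in Theorem 4.4.

### 5.2 Discussion

**Value of history.** Algorithm 1 ignores the intermediate targets, so they cannot improve the rate in Corollary 4.6. Their true labels can. With unlimited samples and labels through time $T-1$, the rate becomes $\min\{1,M\gamma L^p\}$ in the same parameter range. For the upper bound, use $K_{T-1}$ as the source. For the lower bound, keep the source unchanged until the last step and apply Theorem 4.5 with one step. Before the error saturates, true historical labels are thus worth a factor of order $T$ that no pseudo-labeling scheme recovers in the worst case.

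**Stronger discriminators.** The logarithm disappears exactly when $j\ge k+1$. The factor $M$ remains for every fixed $j$.

## 6 CONCLUSION

We determined the minimax error of dynamic open-set adaptation with two known classes, slow $\mathcal C$-divergence drift and polyhedral separation, in the range of Corollary 4.6. It is the accumulated drift, multiplied by the number of novel classes and by an explicit even power of $\log(1/\tau)$. The small-sample regime and the case of more known classes remain open.

## A APPENDIX

Write $\chi(x)=\prod_i\operatorname{sgn}x_i$. Logarithms, absolute values and quotients of vectors are taken coordinatewise. Let $\omega_L$ be the law of $\sigma e^u$, where $\sigma$ is a uniform sign and $u$ is independent and uniform on $[-L,0]$.

### A.1 Three Lemmas

Fix affine functions $\ell_r(x)=b_r+\sum_ia_{ri}x_i$ on $\mathbb R^n$ for $1\le r\le j$, none identically zero. For uniform $\sigma\in\{\pm1\}^n$, put
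$$G(u)=\mathbb E_\sigma\Big[\chi(\sigma)\prod_r\operatorname{sgn}\ell_r(\sigma_1e^{u_1},\dots,\sigma_ne^{u_n})\Big].$$
For $v\in\mathbb Z^n$, define
$$m_r=\max\{|b_r|,\max_i|a_{ri}|e^{v_i}\},\qquad\rho_i=\max_r\frac{|a_{ri}|e^{v_i}}{m_r},\qquad\rho_0=\max_r\frac{|b_r|}{m_r}.$$

**Lemma A.1.** *We have $\int_{v+[0,1]^n}|G|\le C\rho_i$ for $1\le i\le n$. If $n-j$ is odd, this also holds for $i=0$.*

*Proof.* Draw $u$ uniformly from the box and let $x_i=\sigma_ie^{u_i}$. We first show that
$$\Pr(|\ell_r(x)|\le\varepsilon m_r)\le C\varepsilon.\tag{2}$$
We may assume $\varepsilon<1/2$. If $|a_{ri}|e^{v_i}\ge m_r/(2en)$ for some $i$, the independent summand $a_{ri}x_i$ has density at most $en/m_r$, which gives (2). Otherwise $m_r=|b_r|$ and $|\ell_r(x)|\ge m_r/2$ always.

Flipping $\sigma_i$ reverses $\chi(\sigma)$. It leaves every $\operatorname{sgn}\ell_r$ unchanged unless $|\ell_r(x)|\le2|a_{ri}x_i|\le2e\rho_im_r$ for some $r$. Pairing the two sign vectors and applying (2) proves the first claim.

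The substitution $\sigma\mapsto-\sigma$ shows that negating all the $b_r$ multiplies $G$ by $(-1)^{n+j}$. This negation leaves every sign unchanged unless $|\ell_r(x)|\le2\rho_0m_r$ for some $r$. For odd $n-j$, (2) therefore gives the second claim. ∎

**Lemma A.2.** *For $L\ge1$, the signed measure $\chi\,\omega_L^{\otimes n}$ satisfies $\|\chi\,\omega_L^{\otimes n}\|_j\le CL^{-2\lceil(n-j)_+/2\rceil}$.*

*Proof.* The claim is trivial for $j\ge n$. Otherwise it suffices to bound $\int_{[-L,0]^n}|G|$ by $CL^j$ in general, and by $CL^{j-1}$ when $n-j$ is odd.

Let $\alpha=1/(n+1)$. Taking a geometric mean of the bounds in Lemma A.1, and using $|G|\le1$, the box at $v$ contributes at most $C\prod_{i=1}^n\rho_i^\alpha$. When $n-j$ is odd, we gain an additional factor $\rho_0^\alpha$.

Group the points $v\in\mathbb Z^n\cap[-L-1,0]^n$ by the integers $\lambda_r=\lfloor\log m_r\rfloor$. Each $\lambda_r$ takes $O(L)$ values. Within a group,
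$$\rho_i\le e^{v_i}\max_r|a_{ri}|e^{-\lambda_r}\le e.$$
Hence the sum of $\prod_i\rho_i^\alpha$ over the group is bounded by a product of $n$ geometric series, and is $O(1)$. There are $O(L^j)$ groups.

In the odd case, use $\rho_0^\alpha\le\sum_r(|b_r|e^{-\lambda_r})^\alpha$, where $|b_r|e^{-\lambda_r}\le e$. In the $r$th term, the sum over $\lambda_r$ is also a bounded geometric series. The other indices contribute $O(L^{j-1})$. ∎

**Lemma A.3.** *For even $n$, let $\Psi(u)=\mathbb E_\sigma[\chi(\sigma)\operatorname{sgn}(1+\sum_i\sigma_ie^{u_i})]$. Then*
$$\int_{\|u\|_\infty\ge R}|\Psi|\le Ce^{-R/2},\qquad I:=\int_{\mathbb R^n}\Psi=(-1)^{n/2}(\pi/2)^n.$$

For $n=2$, the identity is equivalent to the fact that the amoeba of a line has area $\pi^2/2$; see [15].

*Proof.* Lemma A.1 with $j=1$ bounds the integral of $|\Psi|$ over the box at $v$ by $Ce^{-\|v\|_\infty}$. Summing gives the tail bound. It follows that
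$$J_R(b):=2^{-n}\int_{e^{-R}\le|x_i|\le e^R}\operatorname{sgn}\Big(b+\sum_ix_i\Big)\prod_i\frac{dx_i}{x_i}=\int_{[-R,R]^n}\Psi(u-\mathbf 1\log b)\,du$$
tends to $I$ uniformly for $b\in[1,2]$. We use the absolutely convergent formula
$$\int_1^2\operatorname{sgn}(b+s)\,db=|2+s|-|1+s|=\frac2\pi\int_0^\infty\frac{\cos(t(1+s))-\cos(t(2+s))}{t^2}\,dt.$$
Let $S_R(t)=\int_{e^{-R}}^{e^R}\sin(tx)\,dx/x$. Fubini's theorem gives
$$\int_1^2J_R(b)\,db=(-1)^{n/2}\,\frac2\pi\int_0^\infty S_R(t)^n\,\frac{\cos t-\cos2t}{t^2}\,dt.$$
The functions $S_R$ are uniformly bounded and tend to $\pi/2$. Dominated convergence, together with the formula above at $s=0$, finishes the proof. ∎

### A.2 Proof of Theorem 4.2: Upper Bounds

Say that $g$ has *cost* at most $V$ on a set if $g(x)=\int\operatorname{sgn}(a\cdot x+b)\,d\nu(a,b)$ there, for a signed measure $\nu$ of total variation at most $V$. Then $|\int g\,d\mu|\le V\|\mu\|_1$ for $\mu$ supported on that set. Composing with an affine map does not increase cost.

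**Step 1: smooth bumps.** Let $g\in C^{n+2}$ be supported in $[-e,e]^n$. We claim that it has cost $O(\|g\|_{C^{n+2}})$ on all of $\mathbb R^n$. Fourier inversion in polar coordinates gives
$$g(x)=c_n\int_{S^{n-1}}g_\theta(\theta\cdot x)\,d\theta,\qquad g_\theta(s)=\int_{\mathbb R}|t|^{n-1}\hat g(t\theta)e^{its}\,dt.$$
The function $t|t|^{n-1}\hat g(t\theta)$ and its derivative are $O(\|g\|_{C^{n+2}}(1+|t|)^{-2})$. Plancherel's theorem bounds $(1+|s|)g_\theta'(s)$ in $L^2$, so Cauchy–Schwarz gives $\int|g_\theta'|=O(\|g\|_{C^{n+2}})$. Since $g_\theta$ vanishes at infinity, $g_\theta(s)=\frac12\int\operatorname{sgn}(s-b)g_\theta'(b)\,db$. This proves the claim.

**Step 2: smooth functions of $\log|x|$.** Fix a convex body $A\subseteq[-1,1]^n$, and let $\Omega=\{x:\log|x|\in LA\}$. Distances below are in $\ell_\infty$. Suppose that $F$ has $C^{n+2}$ norm at most $\varepsilon$ within distance $2$ of $LA$. Then $\chi(x)F(\log|x|)$ has cost $O(\varepsilon L^n)$ on $\Omega$.

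To see this, take a smooth partition of unity $\sum_{v\in\mathbb Z^n}\psi(u-v)=1$ with $\psi$ supported in $[-1,1]^n$. Only $O(L^n)$ pieces meet $\Omega$. After the substitution $x_i\mapsto e^{v_i}x_i$, each piece satisfies Step 1 with norm $O(\varepsilon)$.

**Step 3: even $n$.** Put $R=\sqrt L$. By mollifying an indicator, choose $w:\mathbb R^n\to[0,1]$ equal to $1$ within distance $R$ of $-LA$, equal to $0$ beyond distance $R+2$, and with $C^{n+2}$ norm $O(1)$. Define
$$g(x)=I^{-1}\int w(s)\,\mathbb E_\sigma\Big[\chi(\sigma)\operatorname{sgn}\Big(1+\sum_i\sigma_ie^{s_i}x_i\Big)\Big]ds.$$
Its cost is at most $\int w/|I|$. Moreover, $\chi(x)-g(x)=\chi(x)F(\log|x|)$, where
$$F(u)=I^{-1}\int(1-w(s-u))\Psi(s)\,ds.$$
If $u$ is within distance $2$ of $LA$, the integrand and its $u$-derivatives vanish for $\|s\|_\infty<R-2$. By Lemma A.3 and Step 2, the remainder $\chi-g$ has cost $O(L^ne^{-R/2})=o(1)$. Thus $\chi$ has cost at most
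$$(1+o(1))\operatorname{vol}(A)\,(2L/\pi)^n\quad\text{on }\Omega.\tag{3}$$
Taking $A=[-1,0]^n$ treats the set $\{\tau\le|x_i|\le1\}$.

**Step 4: an odd number of signs.** One sign has cost at most $1$. For even $n\ge2$ and $\tau\le|x_1|,\dots,|x_{n+1}|\le1$, put $z_i=x_i/x_{n+1}$ for $i\le n$. Then $\chi(x)=\operatorname{sgn}(x_{n+1})\chi(z)$. Also $\log|z|\in LA$ for $A=[-1,0]^n+[0,1]\mathbf 1$, which has volume $n+1$. Apply (3) to $\chi(z)$ and use
$$\operatorname{sgn}(x_{n+1})\operatorname{sgn}(a\cdot z+b)=\operatorname{sgn}\Big(\sum_{i\le n}a_ix_i+bx_{n+1}\Big).$$
The cost of $\chi(x)$ is at most $(1+o(1))(n+1)(2L/\pi)^n$.

**Step 5: arbitrary walls and $j$.** A wall whose zero set meets $\mathcal X$ is bounded by $2$ on $\mathcal X$. Any other wall can be replaced by the constant $\pm1$ of the same sign. Composing with $x\mapsto(\ell_i(x)/2)_i$ proves the bounds for $j=1$, with $L+\log2$ in place of $L$.

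For $j\le n$, represent the product of the last $n-j+1$ signs and multiply by the first $j-1$. This gives the exponent $2\lfloor(n-j+1)/2\rfloor=2\lceil(n-j)/2\rceil$. For $j>n$, clearly $\Lambda_{j,n}\le1$. ∎

### A.3 Proof of Theorem 4.2: Lower Bounds

We use the coordinate walls and measures on $\{e^{-L}\le|x_i|\le1\}$. Scaling this set into $\mathcal X$ changes the margin by a constant factor. The lower bound on the order follows from Lemma A.2, since $\mu=\chi\,\omega_L^{\otimes n}$ has $\int\chi\,d\mu=1$.

For the constants, let $n$ be even and $R=\sqrt L$. Choose a $(1/R)$-Lipschitz function $\varphi:\mathbb R^n\to[0,1]$ supported in $[-L+R,-1]^n$, with $\int\varphi=(1-o(1))L^n$. Let $\mu_\varphi$ have density $\varphi(\log|x|)/\prod_i(2x_i)$, so that $\int\chi\,d\mu_\varphi=\int\varphi$.

The measures in this proof are absolutely continuous, so it suffices to consider tests with all coefficients nonzero. By Lemma A.3 and the Lipschitz bound,
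$$\begin{aligned}\Phi_a(b):=\int\operatorname{sgn}(a\cdot x+b)\,d\mu_\varphi&=\operatorname{sgn}(b)\chi(a)\int\varphi(u)\Psi(u-\log|b/a|)\,du\\&=\operatorname{sgn}(b)\chi(a)\,I\,\varphi(\log|b/a|)+O(1/R).\end{aligned}\tag{4}$$
Thus $\|\mu_\varphi\|_1\le|I|+o(1)$, which proves the even case.

Now consider $n+1$ coordinates. Let $\mu^{(i)}$ be the image of $\mu_\varphi(dz)\otimes\operatorname{sgn}(t)\omega_R(dt)$ under $x_i=t$, $x_{-i}=tz$. Put $\mu=\sum_{i=1}^{n+1}\mu^{(i)}$. Then $\int\chi\,d\mu=(n+1)\int\varphi$, and
$$\int\operatorname{sgn}(a\cdot x+b)\,d\mu^{(i)}=\tfrac12\,\mathbb E_{t\sim\omega_R}\big[\Phi_{a_{-i}}(a_i+|b/t|)+\Phi_{a_{-i}}(a_i-|b/t|)\big].$$
The integrand is $O(1)$. Outside an event of probability at most $2\log R/R$, one of two cases holds.

- If $|b/t|\ge R|a_i|$, the two arguments have opposite signs and their log-moduli differ by $O(1/R)$. By (4), the terms sum to $O(1/R)$.
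- If $|b/t|\le|a_i|/R$, each term has modulus at most $|I|\varphi(\log|a_i/a_{-i}|)+O(1/R)$.

The last value of $\varphi$ is nonzero only if $|a_i|<|a_r|$ for all $r\ne i$. This holds for at most one $i$. Hence $\|\mu\|_1\le|I|+o(1)$, which proves the odd case. Finally, a point mass shows that $\Lambda_{1,1}=1$. ∎

### A.4 Proof of Corollary 4.3 and Its Remark

Let $\ell_0$ be the labeling wall, and let $\ell_1,\ell_2$ define $h,h'$. Then $D=\operatorname{sgn}(\ell_0)(K_X-K_X')$, where $K_X$ denotes the marginal. By (1),
$$|K(h\ne h')-K'(h\ne h')|=\tfrac12\Big|\int\prod_{i=0}^2\operatorname{sgn}\ell_i\,dD\Big|\le\Lambda_{1,3}\,d_{\mathcal C}(K,K').$$
For sharpness, take the measure $\mu$ from A.3 in coordinates $(x_0,x_1,x_2)$. It is odd in each coordinate, so $\operatorname{sgn}(x_0)\mu$ has total mass zero. Use its normalized positive and negative parts as $K_X$ and $K_X'$, with label $\operatorname{sgn}x_0$. ∎

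For the remark, take one target $P=(1-\pi_1)K_1+\pi_1U$ and the 0–1 loss. The inequality reached in [1, Appendix A.2] is
$$\epsilon_1(h)-R_{PU}(h)\le(1-\pi_1)\big(4d_{\mathcal C}(K_0,K_1)+1-d_{\mathcal H\Delta\mathcal H}(K_0,U)\big),$$
where $R_{PU}(h)=P(h\ne\bot)+(1-\pi_1)[K_0(h\ne y)-K_0(h\ne\bot)]$.

Let $K_0$ and $K_1$ be $\omega_L^{\otimes3}$, scaled by $1/2$ and conditioned on $x_1x_2<0$ and $x_1x_2>0$ respectively. Label both by $\operatorname{sgn}x_0$. Let $U$ be the point mass at $(1,0,0)$, so that $d_{\mathcal H\Delta\mathcal H}(K_0,U)=1$. By (1) and Lemma A.2 with $(j,n)=(2,3)$, the right side is $O(L^{-2})(1-\pi_1)$.

Let $h$ assign the scores $0,-x_1,-x_2$ to $\bot,+1,-1$. Its errors under $K_0,K_1$ are $1/2,3/4$, and its rejection probabilities are $0,1/2$. The left side is therefore $\frac34(1-\pi_1)$, and the inequality fails for large $L$.

### A.5 Proof of Theorem 4.4

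Let $f^*=(\ell_0^*,W_1^*,\dots,W_M^*)$ satisfy (A2), and write $\hat f=(\ell_0,W_1,\dots,W_M)$. Let $m_0$ be the number of known-class points in $S$, and suppose that $m_0\ge1$. Then $f^*$ is admissible almost surely. Given $m_0$, the measure $\hat K:=\hat K^{f^*}$ is the empirical distribution of $m_0$ independent draws from $K_T$. Minimality and the triangle inequality give
$$\Delta:=d_{\mathcal C}(\hat K,\hat K^{\hat f})\le2\big(T\gamma+d_{\mathcal C}(\hat K_0,K_0)+d_{\mathcal C}(\hat K,K_T)\big).\tag{5}$$

Let $D$ be the signed measure in (1) for the pair $(\hat K,\hat K^{\hat f})$. It is supported on $S$, where both rules have margin $\tau$. Since $\hat K^{\hat f}(W_i)=0$, and $y=\operatorname{sgn}\ell_0^*$ under $\hat K$,
$$\hat K(W_i)=\int\mathbf 1_{W_i}\operatorname{sgn}\ell_0^*\,dD.$$
Expand $\mathbf 1_{W_i}$ in the Fourier basis of $\{\pm1\}^k$. The integrand becomes a sum of $2^k$ products of at most $k+1$ signs, with coefficients of modulus at most $1$. Theorem 4.2 and (1) give $\hat K(W_i)\le CL^p\Delta$. Exchanging the rules gives $\hat K^{\hat f}(W_i^*)\le CL^p\Delta$.

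The halfspace defined by $\ell_0$ lies in $\mathcal H_j$ and is always correct under $\hat K^{\hat f}$. Hence $\hat K(\operatorname{sgn}\ell_0\ne y)\le\Delta$.

These estimates cover false rejections, false acceptances, and confusions between the known classes. Both empirical measures use at most $m$ points, so $\hat f$ misclassifies at most a fraction $CML^p\Delta$ of $S$.

A class of sets of VC dimension $V$ has expected uniform deviation $O(\sqrt{V/m})$ on $m$ independent draws [16]. The class $\mathcal H_j$ has dimension $O(1)$. Rules produce at most $(2m)^{O(M)}$ labelings of $m$ points, so their error sets have dimension $O(M\log(2M))$. Passing from the sample error to $\epsilon_T$ thus costs $O(M/\sqrt m)$.

Finally, $\mathbb E(m_0+1)^{-1}\le1/((1-\pi_T)m)$ for the binomial variable $m_0$. This bounds both $\Pr(m_0=0)$ and $\mathbb E[m_0^{-1/2};m_0\ge1]$ by $C/\sqrt{(1-\pi_T)m}$. Taking expectations in (5) completes the proof. ∎

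### A.6 Proof of Theorem 4.5

We use coordinates $(x_0,v,z_1,z_2)\in\mathbb R\times\mathbb R^{2k}\times\mathbb R^2$, all bounded by $2$. At the end we pad with zeros and scale by $1/(2\sqrt d)$ to fit into $\mathcal X$. Put
$$s_i=i/M,\qquad\delta=\tau^{11/20},\qquad\omega=\omega_{L/10}.$$

**Step 1: centers in general position.** Let $n_0=4k+6$ and $\eta=c_0M^{-2}$, for a small constant $c_0$. We claim that there are $c_1,\dots,c_M\in[-1,1]^{2k}$ with the following property. For every $a\in\mathbb R^{2k}$ and every polynomial $\beta$ of degree at most two, fewer than $n_0$ indices satisfy
$$|a\cdot c_i+\beta(s_i)|<\eta\|a\|_\infty.\tag{6}$$

Draw the centers independently and uniformly. We may assume $\|a\|_\infty=1$. This set has an $\eta$-net in $\ell_1$ of size $O(\eta^{-2k})$. Suppose (6) holds on a set $J$ of $n_0$ indices. Then, for some net point $a'$, the vector $(a'\cdot c_i)_{i\in J}$ is within $\ell_\infty$ distance $2\eta$ of the subspace $\{(\beta(s_i))_{i\in J}\}$, which has dimension three.

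This random vector is bounded and has bounded density, so that event has probability $O(\eta^{n_0-3})$. A union bound gives failure probability
$$O(M^{n_0}\eta^{n_0-3-2k})=O(c_0^{2k+3})<1.$$

**Step 2: clusters.** Let $E$ and $O$ be $\omega^{\otimes k}$ conditioned on an even and an odd number of positive coordinates, respectively. Then $O-E=\pm2\chi\,\omega^{\otimes k}$. Cluster $i$ consists of the points
$$(\xi_0,\;c_i+\delta(\xi,\xi'),\;s_i,\;s_i^2),\qquad\xi,\xi'\in\mathbb R^k,$$
where $\xi_0\sim\omega$ is independent of $(\xi,\xi')$. Let $A_i,B_i,B_i'$ be the laws obtained when $(\xi,\xi')$ has law $E\otimes E$, $O\otimes E$, $E\otimes O$, respectively. Whenever a point is known, its label is $\operatorname{sgn}\xi_0$.

For $1\le r\le2k$, define
$$\ell_{i,r}=\frac{v_r-c_{i,r}}{6M^2}-(z_2-2s_iz_1+s_i^2).$$
On cluster $i$, this equals $\delta(\xi,\xi')_r/(6M^2)$. On every other cluster it is at most $-1/(2M^2)$. Its linear part has norm at most $3$. After normalization and scaling, these walls and the wall $x_0$ have margin at least
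$$c\,\delta\,\tau^{1/10}M^{-2}\ge c\,\tau^{59/60}\ge\tau$$
on all clusters.

Let $W_i$ be the region where an odd number of $\ell_{i,1},\dots,\ell_{i,k}$ are positive. Define $W_i'$ in the same way from the other $k$ walls. Among all the component laws, $W_i$ carries $B_i$ and is null for the rest. Likewise, $W_i'$ carries only $B_i'$.

**Step 3: two instances.** For a small constant $c_*$, set
$$\kappa=\min\Big\{\frac1{MT},\,c_*\gamma L^p\Big\},\qquad q_{i,t}=\kappa\Big(t-\Big\lfloor\frac{(i-1)T}M\Big\rfloor\Big)_+,\qquad q_t=\sum_iq_{i,t}.$$
Then $q_{i,t}\le1/M$ and $\kappa MT/2\le q_T\le1$. The first instance is
$$K_t=\sum_i\Big[\Big(\frac1M-q_{i,t}\Big)A_i+q_{i,t}B_i'\Big],\qquad U_t=\frac1{q_t}\sum_iq_{i,t}B_i,\qquad\pi_t=\frac{q_t}{1+q_t}.$$
The second instance exchanges every $B_i$ with $B_i'$. Both have source $M^{-1}\sum_iA_i$ and unlabeled targets
$$\frac1{1+q_t}\sum_i\Big[\Big(\frac1M-q_{i,t}\Big)A_i+q_{i,t}B_i+q_{i,t}B_i'\Big].$$
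The rules $(x_0,W_1,\dots,W_M)$ and $(x_0,W_1',\dots,W_M')$ establish (A2) and property 1. Property 2 follows from the definition of $q_{i,t}$.

**Step 4: the drift is at most $\gamma$.** By symmetry, consider the first instance. The increment $K_t-K_{t-1}$ is $\kappa$ times a sum of differences $B_i'-A_i$ over some set of indices. Fix a product $g$ of $j$ affine signs, and let
$$e_i=\mathbb E_{B_i'}[yg]-\mathbb E_{A_i}[yg].$$
Condition on $\xi$ and apply Lemma A.2 to the $k+1$ variables $(\xi_0,\xi')$. This gives
$$|e_i|\le CL^{-p}\quad\text{for every }i.\tag{7}$$

For most clusters a much smaller bound holds. On cluster $i$, each affine function in $g$ has the form
$$a_0\xi_0+\phi_i+\delta\,a\cdot(\xi,\xi'),\qquad\phi_i=a\cdot c_i+\beta(s_i),$$
where $a_0,a,\beta$ do not depend on $i$. Call $i$ exceptional if (6) holds for one of these $j$ functions. There are at most $jn_0$ exceptional indices.

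For any other index,
$$|\delta\,a\cdot(\xi,\xi')|\le\theta|\phi_i|,\qquad\theta:=2k\delta/\eta\le\tfrac12.$$
Deleting this term can change the sign only if $\phi_i\ne0$ and $|a_0\xi_0|/|\phi_i|\in[1-\theta,1+\theta]$. Since $\log|\xi_0|$ is uniform on an interval of length at least one, this event has probability $O(\theta)$.

After the deletions, $yg$ depends only on $\xi_0$, which has the same law under $A_i$ and $B_i'$. Hence $|e_i|=O(\theta)$ for every nonexceptional index. Using (7) for the exceptional ones, and $M\theta\le C\delta M^3\le C\tau^{1/20}$, we obtain
$$\sum_i|e_i|\le CL^{-p}+C\tau^{1/20}\le C'L^{-p}.$$
By (1), $d_{\mathcal C}(K_{t-1},K_t)\le C\kappa L^{-p}$. This is at most $\gamma$ when $c_*$ is small, which proves (A1).

**Step 5: the error.** A learner's output has the same law in both instances. Every point of $B_i$ or $B_i'$ is known in one instance and unknown in the other. These points have total mass $2q_T/(1+q_T)$ in the final target, so the two expected errors sum to at least that amount. One of them is therefore at least
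$$\frac{q_T}{1+q_T}\ge\frac{\kappa MT}4=\frac14\min\{1,\,c_*MT\gamma L^p\}.$$
If $M=1$ and $c_*T\gamma L^p\ge1$, then $q_T=1$, which gives property 3. ∎

Corollary 4.6 follows from Theorems 4.4 and 4.5 and the trivial bound $\mathcal R^*\le1$.
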